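# The Exploration Needed for Local Optimality in Reinforcement Learning, and its Relationship to Value Gradient Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast exploration may be reduced when TD($\lambda$), Sarsa($\lambda$) or Q-learning is used with a greedy policy and a general smooth function approximator, on a deterministic episodic problem with continuous states and actions. Let $\alpha_k$ be the learning rate and $\sigma_k$ the size of the exploration noise in episode $k$. At any non-degenerate limit of learning, the greedy trajectory is locally extremal if $\sum\alpha_k\sigma_k^2=\infty$, and locally optimal if $\sum\alpha_k\sigma_k^4=\infty$. Both conditions are sharp, and between them Q-learning can converge to the worst available action. We also prove local convergence to locally optimal trajectories for every $\lambda\in[0,1]$, without assuming that the approximator can represent the optimal value function.

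The thresholds arise because these algorithms learn the Taylor expansion of the Bellman equation one order at a time. The first-order stage of TD($\lambda$) is shown to be a projected form of value gradient learning, slowed down by a factor $\sigma^2$. Learning the value-gradient directly removes exactly one factor $\sigma_k^2$ from each threshold.

## 1. Introduction

In reinforcement learning (RL) an agent searches for the actions that give it the largest total reward. Think of a robot which repeats a movement many times and adjusts a function approximator, the *critic*, after each attempt. The critic estimates the reward still to come, and the *greedy policy* takes whichever action the critic rates highest. The standard ways to train the critic are TD($\lambda$) [5], Sarsa($\lambda$) [6] and Q-learning [7]. Following [1], we call these *value learning* (VL) methods.

A purely greedy robot can learn the values along its own trajectory perfectly and never discover that a neighbouring trajectory is better. So noise is added to the actions, and is reduced as learning proceeds. How quickly may it be reduced? For a lookup table it is enough, with suitable learning rates, to try every action infinitely often in every state [7, 8]. That condition cannot be met in a continuous space.

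Fairbank and Alonso [1] approached this difficulty through *value gradient learning* (VGL), an extension of Werbos' Dual Heuristic Programming [9]. They proved that learning the gradient of the value function along one greedy trajectory makes that trajectory locally extremal. They argued that VGL therefore obtains for free the local exploration which VL must pay for. Fairbank [2] further proposed that noisy VL is a stochastic approximation to VGL, and supported this by examples and experiments. These works do not say how much exploration VL needs, or when an extremal trajectory will also be optimal. Their convergence proof [1, 4] is for a form of VGL with $\lambda=1$, and [1] lists $\lambda<1$ as an open problem.

Other convergence results do not settle these questions. They typically require a fixed policy or sampling distribution [10, 11, 12], a policy that depends only weakly on the weights [13], or a linear-quadratic problem [14]. When the policy is nearly greedy, learning can fail to converge [3, 15] or can settle on a poor policy [16].

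We show that the $j$th derivative of the Bellman equation is learned along the trajectory on the clock $\sum_k\alpha_k\sigma_k^{2j}$. The following table gives the consequences for the trajectory at a non-degenerate limit of learning.

| Schedule | VL | VGL |
|---|---|---|
| $\sum\alpha_k\sigma_k^2<\infty$ | can be non-extremal | extremal, can be non-optimal |
| $\sum\alpha_k\sigma_k^2=\infty$, $\sum\alpha_k\sigma_k^4<\infty$ | extremal, can be non-optimal | locally optimal |
| $\sum\alpha_k\sigma_k^4=\infty$ | locally optimal | locally optimal |

Non-degeneracy means three things, all defined precisely below. The problem and the greedy policy are regular near the trajectory. The critic can adjust its values and first two derivatives along the trajectory independently. Finally, the linearised faster stages of learning have no eigenvalue on the imaginary axis. The second requirement needs only polynomially many weights, and concerns only the one trajectory.

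The contributions are these:

- The two exploration thresholds are found and proved sharp, for the actual stochastic algorithms with a general smooth critic.
- Local convergence is proved for every $\lambda$, with the policy and the critic changing together.
- The proposal of [2] is made precise and proved. The weighting matrix of VGL turns out to be the covariance of the exploration.

Several ingredients have precedents. Garibbo et al. [17] use a first-order expansion of the TD update in the noise to reduce its variance. The grading by powers of $\sigma^2$ resembles the flat limit of kernel matrices [18]. Our stability lemma adapts the on-policy argument of [10]. Following a process by its projection onto a manifold of equilibria is the method of [19, 20], and the separation of learning rates is in the spirit of [21]. Here a single learning rate generates a whole hierarchy of time scales, in directions that move with the policy.

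Section 2 gives the definitions. Section 3 derives the hierarchy and its relationship to VGL, and Section 4 proves the thresholds and the convergence result. Each of these two sections ends with a discussion. Section 5 concludes.

## 2. Value Learning with Vanishing Exploration

### 2.1. Preliminary Definitions

**Trajectories and model functions.** An episode has steps $t=0,\dots,F-1$. The state $x_t\in\mathbb R^{n_t}$ and the action $a_t\in\mathbb R^m$ give a reward $r_t(x_t,a_t)$ and a next state $x_{t+1}=f_t(x_t,a_t)$. The model functions and critics are infinitely differentiable. Let $R(a_0,\dots,a_{F-1})$ be the total reward from the nominal start $\bar x_0$. A trajectory is *locally extremal* if the gradient of $R$ vanishes there. It is *locally optimal* if it is a strict local maximum of $R$.

**Critics.** We allow two kinds of critic, with weight vector $w$. Weights may be shared between time steps.

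- A *V-critic* is a function $\widetilde V_t(x,w)$, with $\widetilde V_F=0$. Its input is $s=x$, and we put $\widetilde Q_t(x,a,w)=r_t(x,a)+\widetilde V_{t+1}(f_t(x,a),w)$.
- A *Q-critic* is a function $\widetilde Q_t(x,a,w)$, with $\widetilde Q_F=0$. Its input is $s=(x,a)$, and we put $\widetilde V_t=\max_a\widetilde Q_t$. It needs no model.

In both cases $\phi_t(s,w)$ is the gradient of the critic's output with respect to $w$, and $\phi_F=0$.

**Greedy policy.** This is $\pi_t(x,w)=\arg\max_a\widetilde Q_t(x,a,w)$. We assume that the maximum is attained and that ties are broken measurably. The greedy trajectory from $\bar x_0$ has states $\bar x_t(w)$ and critic inputs $\bar s_t(w)$.

Let $\Gamma_t$ map one critic input to the next under this policy. For a V-critic, $\Gamma_t(x)=f_t(x,\pi_t(x,w))$. For a Q-critic, $\Gamma_t(x,a)=(x',\pi_{t+1}(x',w))$ with $x'=f_t(x,a)$. Let $A_t$ be the Jacobian of $\Gamma_t$ at $\bar s_t$.

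**Regular weights.** We call $w$ *regular* if the following hold along its greedy trajectory:

1. Each $\pi_t$ is single-valued and smooth near $(\bar x_t,w)$, and $\partial^2\widetilde Q_t/\partial a^2$ is negative definite at the greedy action.
2. For $t<F-1$, the Jacobian of $f_t$ with respect to $(x,a)$ is onto.

Regular weights form an open set. The second condition does not require as many actions as states. If the states reachable at time $t$ form a lower-dimensional manifold, we use coordinates on that manifold. In particular, a fixed start is the case $n_0=0$.

**Exploration.** An exploring trajectory has
$$x_0=\bar x_0+\sigma\xi_{-1},\qquad a_t=\pi_t(x_t,w)+\sigma\xi_t .$$
The $\xi_t$ are independent and bounded, with mean zero, identity covariance, and supports with non-empty interior. Normalised clipped Gaussian noise is an example. They are drawn afresh, from the same distributions, in every episode.

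**Matrix and order notation.** Gradients are columns, and Jacobians have one row per output. A square matrix is *stable* if all its eigenvalues have negative real part, and *hyperbolic* if none has zero real part. Constants $c,C>0$, and those in $O(\cdot)$, are uniform over the noise, small $\sigma$, and $w$ near the point being considered.

### 2.2. The Learning Algorithms

The three VL algorithms use the following errors:
$$
\begin{aligned}
\text{TD}(\lambda):\quad& d_t=r_t+\widetilde V_{t+1}(x_{t+1})-\widetilde V_t(x_t),\\
\text{Sarsa}(\lambda):\quad& d_t=r_t+\widetilde Q_{t+1}(x_{t+1},a_{t+1})-\widetilde Q_t(x_t,a_t),\\
\text{Q}(\lambda):\quad& d_t=r_t+\max_a\widetilde Q_{t+1}(x_{t+1},a)-\widetilde Q_t(x_t,a_t).
\end{aligned}
$$
The first uses a V-critic and the other two use a Q-critic. Traces are not cut, and Q(0) is Q-learning. Episode $k$ is run with weights $w_k$ and noise size $\sigma_k$. It is followed by the batch update
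$$w_{k+1}=w_k+\alpha_kg_k,\qquad g=\sum_{0\le u\le t<F}\lambda^{t-u}\phi_u(s_u,w)\,d_t. \tag{1}$$
Write $h(w,\sigma)=\mathbb E g$ for the expected update.

**Schedules.** A schedule of positive numbers is *admissible* if
$$\alpha_k\to0,\qquad \sigma_k\downarrow0,\qquad \sum\alpha_k=\infty,\qquad \sum\alpha_k^2\sigma_k^4<\infty .$$
The last condition is weaker than the usual $\sum\alpha_k^2<\infty$. The *order* of the schedule is
$$J=\sup\Big\{j\in\{0,1,2,\dots\}:\ \sum_k\alpha_k\sigma_k^{2j}=\infty\Big\}.$$

### 2.3. The Bellman Residual

The *Bellman residual* is
$$b_t(s,w)=\begin{cases}\max_a\widetilde Q_t(x,a,w)-\widetilde V_t(x,w)&\text{for a V-critic,}\\ r_t(x,a)+\widetilde V_{t+1}(f_t(x,a),w)-\widetilde Q_t(x,a,w)&\text{for a Q-critic.}\end{cases}$$

For a family of functions $\psi=(\psi_t)_{t<F}$, let $[\psi]_i$ be the vector of all Taylor coefficients of degree $i$ of the $\psi_t$, taken at the points $\bar s_t(w)$. For regular $w$, define a vector $e_i(w)$ and a matrix $\Phi_i(w)$ by
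$$e_i=[b]_i,\qquad \Phi_i^Tv=[v^T\phi]_i\quad\text{for every weight direction }v.$$
Let $\mathcal Z_j$ be the set of regular weights with $e_0=\dots=e_j=0$, and let $\mathcal Z_{-1}$ be the set of all regular weights. For a V-critic, $e_0=0$ is the VL objective along the greedy trajectory, and $e_1=0$ is the VGL objective of [1].

**Capacity.** We say that $w$ has *capacity $j$* if the columns of $(\Phi_0,\dots,\Phi_j)$ are linearly independent. For inputs of dimension $n$, capacity 2 involves $F(n+1)(n+2)/2$ columns. It holds at every regular $w$ if the critic includes a separately trainable additive quadratic for each time step, whatever else the critic contains.

The first part of the next lemma is the optimality theorem of [1] for unconstrained actions. The second is the sufficient condition underlying differential dynamic programming [22].

**Lemma 1.** *Let $w$ be regular. If $e_1=0$, its greedy trajectory is locally extremal. If $e_1=e_2=0$, it is locally optimal.*

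**Proof.** For arbitrary actions put $L_t=\max_a\widetilde Q_t(x_t,a)-\widetilde Q_t(x_t,a_t)$. For both kinds of critic,
$$r_t=b_t(s_t)-L_t+\widetilde V_t(x_t)-\widetilde V_{t+1}(x_{t+1}).$$
Hence $R=\widetilde V_0(\bar x_0)+\sum_tb_t(s_t)-\sum_tL_t$.

The deviations $\nu_t=a_t-\pi_t(x_t,w)$ are local coordinates on action sequences, and $s_t-\bar s_t=O(|\nu|)$. By regularity, $c|\nu|^2\le\sum L_t\le C|\nu|^2$. The sum of residuals changes by $O(|\nu|^2)$ if $e_1=0$, and by $O(|\nu|^3)$ if also $e_2=0$. ∎

**Remark 1.** Conversely, take any extremal trajectory at which $R$ has a negative definite Hessian. By the implicit function theorem, its locally optimal Q-functions are smooth nearby. Their action Hessians are Schur complements of negative definite matrices, so are negative definite. Their quadratic Taylor polynomials therefore form a Q-critic with this greedy trajectory and with $e_0=e_1=e_2=0$. No exact representation of a value function is needed.

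## 3. The Relationship of Value Learning to VGL

### 3.1. Expansion of the Weight Update

**Lemma 2.** *Let $w^*$ be regular and $j\ge0$. Near $(w^*,0)$ there are smooth functions $e_i(w,\sigma)$ and $\Phi_i(w,\sigma)$, equal to $e_i(w)$ and $\Phi_i(w)$ at $\sigma=0$, and smooth invertible matrices $M_i(w,\sigma)$, such that*
$$h=\sum_{i=0}^j\sigma^{2i}\,\Phi_iM_ie_i+O(\sigma^{2j+2}), \tag{2}$$
$$|g|\le C\Big(\sum_{i<j}\sigma^i|e_i|+\sigma^j+\sigma^2\Big). \tag{3}$$

**Proof.** A greedy action is a stationary point of $\widetilde Q$, so $d_t=b_t(s_t)+O(\sigma^2)$. The mean of $d_t$ given $s_0,\dots,s_t$ is a function $b_t^\sigma(s_t,w)$. It is smooth in $(s,w,\sigma)$ and equals $b_t+O(\sigma^2)$.

Put $y_t=(s_t-\bar s_t)/\sigma$. This is bounded and extends smoothly to $\sigma=0$, where it is a linear function of the noise. That linear function is onto, by induction on $t$ and the second regularity condition. So at $\sigma=0$ no non-zero polynomial in $y_t$ vanishes almost surely.

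Define the bilinear form
$$B(p,q)=\mathbb E\sum_{u\le t}\lambda^{t-u}p_u(y_u)\,q_t(y_t).$$
Then $h=B(\hat\phi,\hat b)$, where $\hat\phi_t(y)=\phi_t(\bar s_t+\sigma y)$ and $\hat b_t(y)=b_t^\sigma(\bar s_t+\sigma y)$.

Let $\mathcal P_i$ be the space of families of polynomials of degree at most $i$, with $\mathcal P_{-1}=\{0\}$. Order its monomial basis by time. The matrix of $B$ is then block triangular, and its diagonal blocks are positive definite near $(w^*,0)$. Thus $B$ is non-degenerate on each $\mathcal P_i$, $i\le j$.

It follows that each monomial of degree $i$ has unique corrections $p$ and $q$, by terms of lower degree, satisfying
$$B(p,\mathcal P_{i-1})=0,\qquad B(\mathcal P_{i-1},q)=0 .$$
Collect the corrected monomials into a column $p^{(i)}$ and a row $q^{(i)}$. Their coefficients are smooth in $(w,\sigma)$. We have $B(p^{(i)},q^{(l)})=0$ for $i\ne l$, so $M_i=B(p^{(i)},q^{(i)})$ is invertible. Set
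$$e_i=\sigma^{-i}M_i^{-1}B(p^{(i)},\hat b),\qquad \Phi_i=\sigma^{-i}B(\hat\phi,q^{(i)})M_i^{-1}.$$

Expand $\hat b$ by Taylor's theorem with integral remainder. The terms of degree below $i$ contribute nothing to $B(p^{(i)},\hat b)$. Those of degree $i$ contribute $\sigma^iM_i[b^\sigma]_i$. The remainder contributes $\sigma^{i+1}$ times a smooth function. So $e_i$ is smooth and has the stated value at $\sigma=0$. The same argument applies to $\Phi_i$.

The map $q\mapsto\sum_{i\le j}q^{(i)}M_i^{-1}B(p^{(i)},q)$ is a projection onto $\mathcal P_j$. It is uniformly bounded in the supremum norm on a fixed ball containing the $y_t$. Since $\hat b$ is within $O(\sigma^{j+1})$ of $\mathcal P_j$,
$$\hat b=\sum_{i\le j}\sigma^iq^{(i)}e_i+\rho,\qquad \rho=O(\sigma^{j+1}),\qquad B(\mathcal P_j,\rho)=0 .$$
This gives (3). Each component of $\hat\phi$ is also within $O(\sigma^{j+1})$ of $\mathcal P_j$. Hence $B(\hat\phi,\rho)=O(\sigma^{2j+2})$, which gives (2). ∎

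At $\sigma=0$ the rescaled deviations satisfy
$$y_{t+1}=A_ty_t+\zeta_t, \tag{4}$$
where $\zeta_t$ has mean zero and is independent of $y_0,\dots,y_t$. All the $y_t$ have mean zero, so the linear monomials need no correction. Put $\Omega_t=\mathbb E\,y_ty_t^T$. For a V-critic, with $\widetilde G=\nabla_x\widetilde V$, we obtain
$$\Phi_1M_1e_1=\sum_u\Big(\frac{\partial\widetilde G_u}{\partial w}\Big)^T\Omega_u\sum_{t\ge u}\lambda^{t-u}A_u^T\cdots A_{t-1}^T\nabla b_t(\bar x_t). \tag{5}$$
The inner sum is the difference $G'_u-\widetilde G_u$ between the target and approximate value-gradients [1, Appendix B]. So (5) is exactly the VGL($\lambda$) update with weighting matrices $\Omega_u$.

### 3.2. The Stability of Each Order

Equation (2) suggests that order $i$ is learned while the faster orders are held at zero. To describe this, work at $\sigma=0$ and put $N_i=\partial e_i/\partial w$. Starting from $P_{-1}=I$, define
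$$\Psi_i=P_{i-1}\Phi_i,\qquad H_i=N_i\Psi_iM_i,\qquad P_i=\big(I-\Psi_i(N_i\Psi_i)^{-1}N_i\big)P_{i-1}, \tag{6}$$
continuing for as long as the $H_i$ are invertible.

By induction, $N_lP_i=0$ and $P_i\Phi_l=0$ for $l\le i$, and the range of $I-P_i$ lies in the span of $\Phi_0,\dots,\Phi_i$. On $\mathcal Z_i$, therefore, $P_i$ projects along this span onto the tangent space of $\mathcal Z_i$. The matrix $H_i$ is the linearisation of the learning of $e_i$.

We call $w$ *marginal* if $w\in\mathcal Z_0$ and $H_0$ is not hyperbolic, or if $w\in\mathcal Z_1$ and $H_1$ is not hyperbolic. The next lemma shows why no condition is needed at higher orders.

**Lemma 3.** *Let $w\in\mathcal Z_j$ have capacity $j$, and let $\lambda\in[0,1]$. Then $H_i$ is stable for every $i<j$. The matrix $H_j$ is also stable if $j\ge2$, or if $j=0$ and $\Phi_1^T\Phi_0=0$.*

**Proof.** Vary $w$ in a direction $v$, and put $\psi=v^T\phi$. Since the greedy action is stationary, the derivative of $b_t$ at a fixed input is $\psi_{t+1}\circ\Gamma_t-\psi_t$. Implicit differentiation of $\partial\widetilde Q/\partial a=0$ shows that the derivative of the greedy trajectory is a linear function of $[\psi]_1=\Phi_1^Tv$, as in [1, Lemma 7].

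Let $T_l$ act on the coefficients of families of homogeneous polynomials of degree $l$ by
$$(p_t)\mapsto(p_t-p_{t+1}\circ A_t),\qquad p_F=0 .$$
It is triangular with unit diagonal, hence invertible. Moving the base point changes a Taylor coefficient of degree $l$, to first order, only through those of degree $l+1$. So if $\Phi_0^Tv=\dots=\Phi_{l-1}^Tv=0$, then
$$N_lv=-T_l\Phi_l^Tv+\big(\text{a term bilinear in }e_{l+1}\text{ and }\Phi_1^Tv\big). \tag{7}$$

The last term vanishes for $l<j$. By induction, for $i\le j$ the common kernel of $N_0,\dots,N_{i-1}$ equals that of $\Phi_0^T,\dots,\Phi_{i-1}^T$.

Suppose that $H_0,\dots,H_{i-1}$ have been shown to be stable. The equality of kernels shows that $\Psi_i$ is the part of $\Phi_i$ orthogonal to $\Phi_0,\dots,\Phi_{i-1}$. By capacity, $K_i=\Phi_i^T\Psi_i=\Psi_i^T\Psi_i$ is positive definite. In every case covered by the lemma, either $e_{i+1}=0$ or $\Phi_1^T\Psi_i=0$. Equation (7) then gives $H_i=-T_iK_iM_i$, which is similar to $-K_iM_iT_i$.

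It suffices to prove $\beta^TM_iT_i\beta>0$ for $\beta\neq0$, since $\beta^TK_i^{-1}\beta$ is then a strict Lyapunov function for the latter matrix. Take $p=\beta^Tp^{(i)}$ and
$$q_t(y)=p_t(y)-\mathbb E\,p_{t+1}(A_ty+\zeta_t).$$
The coefficients of degree $i$ in $q$ are $T_i\beta$, so $B(p,q)=\beta^TM_iT_i\beta$. Put $Y_t=p_t(y_t)$, with $Y_t=0$ for $t\ge F$. By (4),
$$
\begin{aligned}
B(p,q)&=\mathbb E\sum_{u\le t}\lambda^{t-u}Y_u(Y_t-Y_{t+1})\\
&=\mathbb E\Big[|Y|^2-(1-\lambda)\sum_{l\ge1}\lambda^{l-1}\sum_uY_uY_{u+l}\Big].
\end{aligned}
$$
For a non-zero finite sequence, $\sum_uY_uY_{u+l}<|Y|^2$. The weights $(1-\lambda)\lambda^{l-1}$ sum to at most one, and $Y\ne0$ with positive probability. So $B(p,q)>0$. ∎

### 3.3. Separating the Time Scales

The drift of order $j$ is much smaller than the faster terms, and the directions of those terms turn as the weights move. We therefore correct the weights, one order at a time, until the faster terms affect them only quadratically. For fixed $j$ write
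$$\varepsilon_i=\sum_{l\le i}|e_l(w,\sigma)|,\qquad \mathcal E=\sum_{i<j}\sigma^{2i}\varepsilon_i^2,\qquad \varepsilon_{-1}=0 .$$
Below, $\partial$ denotes the derivative with respect to $w$.

**Lemma 4.** *Let $w^*\in\mathcal Z_{j-1}$, with $H_0,\dots,H_{j-1}$ hyperbolic at $w^*$. Near $(w^*,0)$ there are smooth vector functions $\Pi(w,\sigma)$ and $X(w)$, and a smooth scalar function $W(w,\sigma)$, such that $\Pi-w=O(\varepsilon_{j-1})$ and*
$$\partial\Pi\,h=\sigma^{2j}X+O(\mathcal E+\sigma^{2j+1}),\qquad \partial W\,h\le-\mathcal E+C\sigma^{2j+2}. \tag{8}$$
*On $\mathcal Z_{j-1}$ we have $X=P_{j-1}\Phi_jM_je_j$. If $H_0,\dots,H_{j-1}$ are stable, then $c\,\varepsilon_{j-1}^2\le W\le C\varepsilon_{j-1}^2$.*

**Proof.** Extend $N_i$ to $\partial e_i(w,\sigma)$. With $\sigma$ held fixed, start from $\Pi_{-1}(w)=w$ and define
$$\Psi_i=\partial\Pi_{i-1}\,\Phi_i\quad(i\le j),$$
$$\Theta_i(w)=w-\Psi_i(N_i\Psi_i)^{-1}e_i,\qquad \Pi_i=\Theta_i\circ\Pi_{i-1}\quad(i<j).$$
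At $\sigma=0$ and on $\mathcal Z_i$, induction gives $\Pi_i(w)=w$ and $\partial\Pi_i=P_i$. So these definitions extend (6), and the inverses exist near $(w^*,0)$.

We claim that
$$\Pi_i-w=O(\varepsilon_i),\qquad \partial\Pi_i\,\Phi_l=O(\varepsilon_l)\quad(l\le i). \tag{9}$$
Assume this for $i-1$, and put $w'=\Pi_{i-1}(w)$ and $z_i=e_i(w',\sigma)$. Then
$$z_i=e_i+O(\varepsilon_{i-1}). \tag{10}$$
The first claim follows because $\Pi_i-w'=O(|z_i|)$. For $l<i$, the second follows from the chain rule. For $l=i$, we have $\partial\Pi_i\Phi_i=\partial\Theta_i(w')\Psi_i(w)$ and
$$\partial\Theta_i(w')=\big[I-\Psi_i(N_i\Psi_i)^{-1}N_i\big](w)+O(\varepsilon_i).$$
The bracket annihilates $\Psi_i(w)$. This proves (9).

Combining (2) and (9) gives, for $i\le j$,
$$\partial\Pi_{i-1}h=\sigma^{2i}\Psi_iM_ie_i+O\Big(\mathcal E+\sum_{i<l\le j}\sigma^{2l}|e_l|+\sigma^{2j+2}\Big). \tag{11}$$
Take $\Pi=\Pi_{j-1}$ and $X=(\Psi_jM_je_j)|_{\sigma=0}$. The case $i=j$ of (11) is the first part of (8).

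Now let $i<j$. Multiply (11) by $N_i(w',\sigma)$, and use (10) together with $\sigma^l\varepsilon_l\le\sqrt{\mathcal E}$ for $l<j$. This gives
$$\partial z_i\,h=\sigma^{2i}\big(H_i(w^*)+o(1)\big)z_i+O\big(\mathcal E+\sigma^{i+1}\sqrt{\mathcal E}+\sigma^{i+j+1}\big),$$
where $o(1)$ refers to $(w,\sigma)\to(w^*,0)$.

Choose symmetric $S_i$ with $S_iH_i+H_i^TS_i\preceq-I$ at $w^*$. Such a matrix is obtained by solving Lyapunov's equation on the stable and unstable subspaces separately, and rescaling. It is positive definite when $H_i$ is stable. Put $W=\sum_{i<j}z_i^TS_iz_i$. Since $z_i=o(1)$ and $\sigma^i|z_i|\le C\sqrt{\mathcal E}$,
$$\partial W\,h\le-\tfrac12\sum_{i<j}\sigma^{2i}|z_i|^2+o(1)\,\mathcal E+C\sigma^{j+1}\sqrt{\mathcal E}.$$

By (10) and induction, $\varepsilon_i$ is comparable to $\sum_{l\le i}|z_l|$. Hence $\sum_{i<j}\sigma^{2i}|z_i|^2\ge c\,\mathcal E$. Young's inequality bounds the last term by a small multiple of $\mathcal E$ plus $C\sigma^{2j+2}$. Shrinking the neighbourhood and rescaling $W$ gives (8). The same comparison gives the final assertion. For $j=0$ the construction is simply $\Pi=w$ and $W=0$. ∎

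We now pass to the stochastic updates. Write $W_k=W(w_k,\sigma_k)$, and similarly $\Pi_k$ and $\mathcal E_k$. Let $\mathbb E_k$ denote expectation given the episodes before $k$, and put
$$\theta_k=\alpha_k\sigma_k^{2j},\qquad \eta_k=(\alpha_k+\sigma_k)\theta_k+\alpha_k^2\sigma_k^4+(\sigma_k-\sigma_{k+1}).$$

**Lemma 5.** *In the setting of Lemma 4, let $\mathcal O$ be a sufficiently small open ball about $w^*$. Let $\alpha_k$ and $\sigma_k$ be sufficiently small, with $\sigma_k$ non-increasing. Whenever $w_k\in\mathcal O$,*
$$\mathbb E_k[W_{k+1}-W_k]\le-\tfrac12\alpha_k\mathcal E_k+C\eta_k, \tag{12}$$
$$\Pi_{k+1}-\Pi_k=\theta_kX(w_k)+\mu_k+O(\alpha_k\mathcal E_k+\eta_k), \tag{13}$$
*where $\mathbb E_k\mu_k=0$ and $|\mu_k|^2=O(\alpha_k\mathcal E_k+\eta_k)$.*

*Suppose also that $H_0,\dots,H_{j-1}$ are stable. Start at episode $k_0$, and stop on leaving $\mathcal O$ or at a fixed episode $k_1\le\infty$. Put $\Delta=W_{k_0}+\sum_{k_0\le k<k_1}\eta_k$. Then, up to the stopping time, $\mathbb E\sum\alpha_k\mathcal E_k\le C\Delta$ and*
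$$\sup_k\Big|w_k-w_{k_0}-\sum_{k_0\le l<k}\theta_lX(w_l)\Big|\to0\quad\text{in probability as }\Delta\to0. \tag{14}$$

**Proof.** Choose $\mathcal O$ so that Lemma 4 holds on a larger ball, which a single small update cannot leave. For $\Lambda=W$ or $\Pi$, Taylor's theorem gives
$$\Lambda_{k+1}-\Lambda_k=\alpha_k\,\partial\Lambda\,g_k+O\big(\alpha_k^2|g_k|^2+\sigma_k-\sigma_{k+1}\big).$$
By (3), $\alpha_k^2|g_k|^2\le C(\alpha_k^2\mathcal E_k+\eta_k)$. So (12) and (13) follow from (8), with $\mu_k=\alpha_k\partial\Pi\,(g_k-h)$.

In the stable case, (12) shows that the stopped process
$$W_k+\tfrac12\sum_{k_0\le l<k}\alpha_l\mathcal E_l+C\sum_{k\le l<k_1}\eta_l$$
is a non-negative supermartingale. This gives the bound on $\mathbb E\sum\alpha_k\mathcal E_k$. By the maximal inequality, it also gives $\sup_k W_k\to0$ in probability as $\Delta\to0$.

The error terms in (13) have expected total size $O(\Delta)$, and the martingale $\sum\mu_k$ has variance $O(\Delta)$. Markov's and Doob's inequalities, together with $|\Pi_k-w_k|\le C\sqrt{W_k}$, give (14). ∎

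**Theorem 1.** *Let $j\ge1$, and let $w(\tau)$, $0\le\tau\le\tau_1$, be a solution in $\mathcal Z_{j-1}$ of*
$$\frac{dw}{d\tau}=P_{j-1}\Phi_jM_je_j, \tag{15}$$
*along which $H_0,\dots,H_{j-1}$ are stable. Run any of the three VL algorithms with constant $\alpha$ and $\sigma$. If $w_0\to w(0)$, and $\alpha$, $\sigma$ and $\alpha\sigma^{4-2j}$ tend to zero, then*
$$\sup_{k\,:\,k\alpha\sigma^{2j}\le\tau_1}\big|w_k-w(k\alpha\sigma^{2j})\big|\to0\quad\text{in probability.}$$

**Proof.** First suppose that the solution stays in one ball $\mathcal O$ of Lemma 5. We have $W_0\to0$, and over the episodes in question
$$\sum\eta_k=O(\alpha+\sigma+\alpha\sigma^{4-2j})\to0 .$$
So (14) applies. Since $X$ is Lipschitz, the discrete Gronwall inequality gives the result up to the exit time. Exit then has probability tending to zero.

In general, compactness divides $[0,\tau_1]$ into finitely many intervals of this kind. Apply the result to each in turn. ∎

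### 3.4. Discussion

For $j=1$, equations (5) and (15) say that TD($\lambda$) performs VGL($\lambda$) with effective learning rate $\alpha\sigma^2$. The only modification is the projection $P_0$, which adds the value updates needed to keep the errors along the greedy trajectory at zero. No relation between $\alpha$ and $\sigma$ is required.

For $j=2$ there is a further stage, which noise-free VGL lacks. The equation $e_2=0$ is the Riccati recursion of differential dynamic programming [22]. VL works on this equation over about $1/(\alpha\sigma^4)$ episodes, although its update contains no Hessian.

## 4. The Exploration Needed for Local Optimality

We now show that the order of a schedule is the number of derivatives that get learned.

**Theorem 2.** *Run TD($\lambda$), Sarsa($\lambda$) or Q($\lambda$), with any $\lambda\in[0,1]$ and an admissible schedule of order $J$.*

*(a) Let $j\le J$ be finite. With probability one, if $w_k$ converges to a regular, non-marginal weight vector of capacity $j$, then the limit lies in $\mathcal Z_j$.*

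*(b) Let $J$ be finite, and let $w^*\in\mathcal Z_J$ have capacity $J$. If $J\le1$, assume also that $H_J(w^*)$ is stable. Take any neighbourhood $\mathcal N$ of $w^*$ and any $p<1$. If learning starts sufficiently near $w^*$, and sufficiently late in the schedule, then with probability at least $p$ it converges to a point of $\mathcal Z_J\cap\mathcal N$.*

**Proof.** (a) Let $w^*$ be regular and non-marginal, of capacity $j$, and outside $\mathcal Z_j$. Decreasing $j$ if necessary, we may assume that $w^*\in\mathcal Z_{j-1}$ and $e_j(w^*)\ne0$.

The matrices $H_0,\dots,H_{j-1}$ are hyperbolic. For $j\le2$ this holds because $w^*$ is not marginal, and for $j\ge3$ it follows from Lemma 3. So Lemmas 4 and 5 apply.

The vector $v=X(w^*)$ differs from $\Phi_jM_je_j$ by a combination of the columns of $\Phi_0,\dots,\Phi_{j-1}$. By capacity, $v\ne0$. Shrink $\mathcal O$ so that $v^TX\ge|v|^2/2$ on it.

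Put $\Lambda=v^T\Pi-C'W$. Choose $C'$ so large that the $\mathcal E_k$ term from (12) outweighs the one from (13). By admissibility, $\eta_k$ is $o(\theta_k)$ plus a summable sequence. Hence, for large $k$ and $w_k\in\mathcal O$,
$$\mathbb E_k[\Lambda_{k+1}-\Lambda_k]\ge c\,\theta_k-\gamma_k,$$
where $\gamma_k\ge0$ is deterministic and summable.

Fix a large $k_0$, and let $k^\dagger$ be the first $k\ge k_0$ with $w_k\notin\mathcal O$. The sum of the increments of $\Lambda$ from $k_0$ to any time up to $k^\dagger$ is uniformly bounded. Taking expectations gives
$$\sum_{k\ge k_0}\theta_k\,\mathbb P(k^\dagger>k)<\infty .$$
But $\sum\theta_k=\infty$, since $j\le J$. So $\mathbb P(k^\dagger=\infty)=0$. Almost surely, therefore, the weights do not remain in $\mathcal O$ from some episode onwards.

Countably many such open balls cover all the points $w^*$ under consideration. A sequence converging to one of these points would eventually remain in one of the balls. This proves (a).

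(b) By Lemma 3 and the assumption, $H_0,\dots,H_J$ are stable. Apply Lemma 5 with $j=J+1$, $k_1=\infty$, and a ball whose closure lies in $\mathcal N$. Now both $\sum\theta_k$ and $\sum\eta_k$ are finite.

Starting near $w^*$ and late in the schedule makes both $\Delta$ and $\sum_{k\ge k_0}\theta_k$ arbitrarily small. By (14), the weights then remain in $\mathcal O$ with probability at least $p$.

On that event the following hold almost surely. The sum $\sum\alpha_k\mathcal E_k$ is finite, and $W_k$ converges by supermartingale convergence. The martingale $\sum\mu_k$ converges, so $\Pi_k$ converges by (13). Finally,
$$\mathcal E_k\ge c\,\sigma_k^{2J}W_k\quad\text{and}\quad\sum\alpha_k\sigma_k^{2J}=\infty,$$
so the limit of $W_k$ is zero. Therefore $w_k-\Pi_k\to0$, and $w_k$ converges to a point where $e_0=\dots=e_J=0$. ∎

**Corollary 1.** *For each of the three algorithms, every $\lambda$, and every admissible schedule, the following hold almost surely at any regular, non-marginal limit of capacity 2.*

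1. *If $\sum\alpha_k\sigma_k^2=\infty$, the greedy trajectory is locally extremal.*
2. *If $\sum\alpha_k\sigma_k^4=\infty$, the greedy trajectory is locally optimal.*

*Both conditions are sharp. If either sum is finite, there is a problem and a critic for which the corresponding conclusion fails with probability arbitrarily close to one, for an open set of initial weights and a sufficiently late start.*

**Proof.** The two statements follow from Theorem 2(a) and Lemma 1.

For sharpness, consider a one-step problem with a fixed start, an action $a\in\mathbb R^2$, and reward $r(a)=\frac12a^TDa+\ell^Ta$. Use the Q-critic
$$\widetilde Q(a,w)=-\tfrac12a^TE^{-1}a+U(a,w),\qquad U(a,w)=w^{(0)}+a^TZw^{(1)}+a^Tw^{(2)}a .$$
Here $w^{(0)}$ is a scalar, $w^{(1)}\in\mathbb R^2$, $w^{(2)}$ is a symmetric matrix, and
$$D=\begin{pmatrix}5&4\\4&5\end{pmatrix},\qquad E=\begin{pmatrix}1&0\\0&9\end{pmatrix},\qquad Z=\begin{pmatrix}1&3\\0&-1\end{pmatrix}.$$
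The device of mixing the weights by a constant matrix is taken from [2, 3].

The point $w^*=0$ is regular and has capacity 2. Its greedy action is zero, and $e_0=0$, $e_1=\ell$. Also $\Phi_1^T\Phi_0=0$, so $H_0$ is stable by Lemma 3.

If $J=0$, take $\ell\ne0$. Theorem 2(b) gives convergence to a point near $w^*$, where the gradient of the reward is non-zero. Both conclusions fail.

If $J=1$, take $\ell=0$, so that $w^*\in\mathcal Z_1$. Varying only $w^{(1)}$ gives the greedy action $EZw^{(1)}$, and $e_1=DEZw^{(1)}$. At $w^*$ we have $\Psi_1=\Phi_1$ and $M_1=I$. Hence
$$H_1=DEZZ^T=\begin{pmatrix}-58&21\\-95&33\end{pmatrix}.$$
This has trace $-25$ and determinant $81$, so it is stable. Theorem 2(b) gives convergence to $\mathcal Z_1$, and hence to the only extremal action, $a=0$. Since $D$ is positive definite, that action is the unique global *minimum* of the reward.

For TD($\lambda$), use two steps with a fixed start, $x_1=a_0$, and
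$$r_0=-\tfrac12a_0^TE^{-1}a_0,\qquad r_1=r(x_1)+\tfrac12x_1^TE^{-1}x_1-|a_1|^2 .$$
Take $\widetilde V_1=U$, and let $\widetilde V_0$ be one further weight. The total reward is $r(a_0)-|a_1|^2$. Again $H_0$ is stable by Lemma 3, and $e_1$ and $H_1$ are unchanged.

In every case the limits near $w^*$ are regular, non-marginal and of capacity 2, by continuity. ∎

**Remark 2.** For fixed points of the expected update, marginal weights need not be excluded. If $w$ is regular, has capacity 2 and lies outside $\mathcal Z_2$, then (2) gives $|h|\ge c\sigma^4$ near $(w,0)$. So every regular limit of fixed points as $\sigma\to0$ is locally optimal, provided it has capacity 2. The same bound shows that when $J\ge2$, convergence to such a $w$ would require $\sum\alpha_k|h(w_k,\sigma_k)|=\infty$.

To compare VL with VGL, we let VGL explore in the same way. Its update $g$ is the right-hand side of (5), with all derivatives evaluated at the visited states $x_t$, and with arbitrary constant positive definite matrices $\Omega_u$. At $\sigma=0$ this is the algorithm of [1], and has the form $\Phi_1M_1'e_1$. Put $H'=N_1\Phi_1M_1'$.

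**Theorem 3.** *Run VGL($\lambda$) with any $\lambda\in[0,1]$ and an admissible schedule. Almost surely, the greedy trajectory at any regular limit of capacity 2 is locally extremal. It is locally optimal if, in addition, $\sum\alpha_k\sigma_k^2=\infty$ and $H'$ is hyperbolic at the limit. The condition on the schedule is sharp in the sense of Corollary 1, already for $\Omega_u=I$.*

**Proof.** In the proof of Lemma 2, use $b$ in place of $b^\sigma$, and replace $B$ by
$$B'(p,q)=\mathbb E\sum_{u\le t}\lambda^{t-u}\,\nabla p_u(y_u)^T\,\Omega_uA_u^T\cdots A_{t-1}^T\,\nabla q_t(y_t),$$
with the Jacobians taken at the visited states. Then $h=\sigma^{-2}B'(\hat\phi,\hat b)$.

This form ignores constants and is bounded in the $C^1$ norm. On polynomials without constant term, it is block triangular in time with positive definite diagonal blocks. So the construction of Lemma 2 applies, starting at degree one, and gives
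$$h=\sum_{i=0}^j\sigma^{2i}\Phi_{i+1}M'_{i+1}e_{i+1}+O(\sigma^{2j+2}),\qquad |g|\le C\Big(\sum_{i<j}\sigma^i|e_{i+1}|+\sigma^j\Big).$$
These are (2) and (3) with the orders shifted by one. Lemmas 4 and 5 use only those two formulae and their stated hypotheses. They therefore apply, with $H'$ in place of $H_0$.

The argument for Theorem 2(a) with $j=0$ now excludes limits with $e_1\ne0$. With $j=1$, it excludes $e_2\ne0$ when $H'$ is hyperbolic and $\sum\alpha_k\sigma_k^2=\infty$. Lemma 1 gives both conclusions.

For sharpness, use the two-step example above with $\ell=0$. There $H'=DEZZ^T$ is stable. If $\sum\alpha_k\sigma_k^2<\infty$, the argument for Theorem 2(b) gives convergence to $e_1=0$, and hence to the worst first action. ∎

### 4.1. Discussion

Consider the schedules $\sigma_k=k^{-\beta}$. For VL, no admissible learning rate guarantees extremality when $\beta>1/2$, and none guarantees optimality when $\beta>1/4$. Both boundary values are attained by $\alpha_k=1/\log k$. For VGL, the boundary for optimality is $\beta=1/2$.

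At the optimality boundaries, the total exploration variance over $k$ episodes grows like $\sqrt k$ for VL and like $\log k$ for VGL. This quantifies the saving argued for in [1].

Two familiar choices have order zero. One is geometrically decaying noise with any admissible learning rate. The other is $\alpha_k=1/k$ with any power-law decay of the noise. These explore in every episode, but they do not guarantee even an extremal trajectory for VL.

Theorem 2(b) with $J=2$ proves local convergence for every $\lambda$, with a nonlinear critic and its own greedy policy. It needs no stability assumption. The reason is visible in (7): once the critic's curvature is correct, the movement of the trajectory drops out of every $H_i$. This is consistent with the divergence examples of [3], where the critic's curvature is fixed at an incorrect value and cannot be learned.

## 5. Conclusions and Further Work

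With vanishing exploration, value learning solves the Bellman equation along its trajectory to the order set by the series $\sum\alpha_k\sigma_k^{2j}$. The first order is value gradient learning and yields extremal trajectories. The second yields locally optimal trajectories, and makes learning locally convergent for every $\lambda$. Explicit value-gradients reach each of these stages with one factor of $\sigma_k^2$ fewer.

The results describe the possible limits of learning and prove convergence near them. They do not give convergence from arbitrary initial weights. We have also not settled whether marginal points can be limits with positive probability, although Remark 2 restricts how that could happen. Saturated actions, and environments whose own noise does not vanish, are left for further work.
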